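# Stochastic proximal point without multipliers: the stepsize exponent selects a value in the duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of the stochastic proximal point algorithm (SPP) with sampled constraints usually assume that Lagrange multipliers exist. We determine what the algorithm computes when they do not. Consider finitely many convex semialgebraic components, with finite primal and dual values, and stepsizes $\mu_0/k^\gamma$. For all but finitely many $\gamma\in(0,1)$, the averaged Moreau envelope at the last iterate converges almost surely, at a polynomial rate, to a number $v(\gamma)$ that depends neither on $\mu_0$ nor on the starting point. The function $v$ is a staircase that rises from the dual value to the primal value, with jumps at rational exponents. Every such staircase occurs. In particular, SPP with square-summable stepsizes can become asymptotically feasible while its objective converges to a number that is neither optimal value. For semidefinite programs of singularity degree $d\ge1$, the sharp threshold on $\gamma$ is $1-2^{-d}$ for obtaining the primal value and $1-2^{-d-1}$ for convergence of the iterates.

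**Keywords:** stochastic proximal point, Moreau envelope, duality gap, last iterate, semialgebraic optimization, singularity degree

## 1. Introduction

Stochastic alternating projections (SAP) search for a common point of closed convex sets by projecting onto one randomly drawn set at a time. Replacing the indicators of these sets by general convex functions gives the model

$$F^*=\inf_{x\in\mathbb R^n}F(x),\qquad F(x):=\mathbb E[F(x;\xi)],\tag{1}$$

and the stochastic proximal point (SPP) iteration

$$x^{k+1}=\arg\min_z\;F(z;\xi_k)+\frac1{2\mu_k}\|z-x^k\|^2 .$$

Pătraşcu [1] treats the two schemes together through the averaged Moreau envelope $F_\mu$. That paper proves rates for $\mu_k=\mu_0/k^\gamma$ under a growth condition on $F_\mu$, called weak linear regularity. Its experiments monitor the quantity $F_{\mu_k}(x^k)$.

One difference between the two schemes survives this unification. For finitely many sets, SAP converges whenever the intersection is nonempty. For SPP, [1, Assumption 1.1(iv)] requires subgradients of the components, taken at a minimizer, whose mean is zero. For constraints, these are Lagrange multipliers. It is suggested in [1, Remark 1] that the results there could be obtained without them. We drop both the multipliers and the growth condition and ask:

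*To what value does $F_{\mu_k}(x^k)$ converge? Does the exponent $\gamma$ affect only the speed?*

We show that $\gamma$ also determines the limit. Our contributions are the following.

$(i)$ For semialgebraic models, $F_{\mu_k}(x^k)\to v(\gamma)$ almost surely, where $v$ is a finite staircase joining the dual value to the primal value. The only excluded exponents are the jumps of $v$, which we characterize by the growth of $\|x^k\|$ (Theorem 4.4).

$(ii)$ Every nondecreasing finite staircase with jumps at rational exponents arises from a solvable model with two components (Theorem 2.5).

$(iii)$ For semidefinite programs (SDPs) we find the sharp stepsize thresholds for values and for iterates, and they are different (Theorems 2.5 and 4.5).

$(iv)$ The main tool is an almost sure last-iterate estimate for arbitrary closed convex components (Theorem 4.3). When multipliers do exist and $\gamma=1/2$, it gives the rate $k^{-1/2+o(1)}$ with no Lipschitz, growth or regularity assumption.

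### 1.1. Related work

Convergence of SPP with sampled constraints is proved in [1, 2, 3] using multipliers or regularity of the intersection. Pischke [4] obtains almost sure convergence in Hadamard spaces under a growth condition that excludes indicator functions. These settings have no duality gap.

Last-iterate bounds in expectation are known for SPP with Lipschitz components [5]. Near-optimal ones are known in the interpolation regime, including random projections [6], and we claim no improvement for feasibility problems. Almost sure last-iterate rates for projected SGD appear in [7]. Our proof compares the last iterate with earlier ones, as Shamir and Zhang do [8]. Here the earlier iterates are infeasible, so the comparison loses a multiplicative factor. We control this loss by a packing argument of the kind used for the Besicovitch covering lemma.

Ryu, Liu and Yin [9] analyze Douglas–Rachford splitting without attainment, but assume that the gap is zero. The closest work to ours is by Tsuchiya, Lourenço, Muramatsu and Okuno [10, 11]. They perturb a singular SDP and its dual simultaneously and study the optimal value as the two perturbations vanish in a fixed ratio. The limit lies in the gap, and it fills the gap when both singularity degrees equal one. They apply this to infeasible interior-point methods. The idea of regularizing both problems at once is theirs. Our subject is the random path of an algorithm to which no regularization has been added. That the speed of a penalty parameter can change the limit of a gradient flow goes back at least to Attouch and Cominetti [12].

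**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathbb I_X$ for the indicator of $X$ and $\pi_X$ for the projection onto $X$. Conditional expectation given $\xi_1,\dots,\xi_{k-1}$ is $\mathbb E_k$. The constant $C$ may change from line to line. In almost sure statements, constants in $\mathcal O(\cdot)$ may depend on the sample path.

### 1.2. Problem formulation

The variable $\xi$ takes each value in $[m]$ with probability at least $p_{\min}>0$. Let $F^\dagger(\cdot;\xi)$ be the convex conjugate of $F(\cdot;\xi)$. The dual of (1) is

$$D^*=\sup\big\{-\mathbb E[F^\dagger(q_\xi;\xi)]\;:\;\mathbb E[q_\xi]=0\big\}.\tag{2}$$

The following assumption is in force throughout.

**Assumption 1.1.** Each $F(\cdot;\xi)$ is proper, convex and lower semicontinuous, $F^*<+\infty$, and $D^*>-\infty$.

By weak duality $D^*\le F^*$. The inequality may be strict, and the solution set $X^*$ of (1) may be empty.

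Let $F_\mu(x;\xi)=\min_z F(z;\xi)+\frac1{2\mu}\|z-x\|^2$, with minimizer $z_\mu(x;\xi)$, and let $F_\mu=\mathbb E[F_\mu(\cdot;\xi)]$. We split this envelope into an objective term and a residual:

$$F_\mu(x)=\mathbb E[F(z_\mu(x;\xi);\xi)]+\mathcal R_\mu(x),\qquad \mathcal R_\mu(x):=\frac1{2\mu}\mathbb E\|z_\mu(x;\xi)-x\|^2 .\tag{3}$$

The functions $F_\mu$ are continuous and increase to $F$ as $\mu\downarrow0$. Therefore

$$\mu_j\to0,\ \ x_j\to\bar x\quad\Longrightarrow\quad F(\bar x)\le\liminf_jF_{\mu_j}(x_j).\tag{4}$$

## 2. The plateau property

After $k$ steps, SPP works with smoothing parameter $\mu_k$ and has run for a time of order $k\mu_k$. We model the limited running time by a quadratic term:

$$V(\mu,t):=\min_x\;F_\mu(x)+\frac{\|x\|^2}{2t},\qquad \mu,t>0 .$$

The next lemma collects standard consequences of duality. All proofs for this section are in the Appendix.

**Lemma 2.1.** *Let $\hat x$ attain $V(\mu,t)$, and put $g_\xi=\nabla F_\mu(\hat x;\xi)$ and $\bar g=\mathbb E[g_\xi]=-\hat x/t$.*

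*$(i)$ The following maximum is attained at $q=g$:*

$$V(\mu,t)=\max_q\Big\{-\mathbb E[F^\dagger(q_\xi;\xi)]-\frac\mu2\mathbb E\|q_\xi\|^2-\frac t2\|\mathbb E[q_\xi]\|^2\Big\}.\tag{5}$$

*$(ii)$ $V$ is continuous, nonincreasing in each variable and bounded on $(0,1]\times[1,\infty)$. Moreover,*

$$\mu\,\mathbb E\|g_\xi\|^2+t\|\bar g\|^2\le4\,[V(\mu/2,t/2)-V(\mu,t)].$$

*$(iii)$ $\lim_{t\to\infty}\lim_{\mu\to0}V(\mu,t)=F^*$ and $\lim_{\mu\to0}\lim_{t\to\infty}V(\mu,t)=D^*$.*

**Definition 2.2.** The model has a *plateau* at $\gamma\in(0,1)$, of level $v\in\mathbb R$ and order $\eta\in(0,1-\gamma]$, if for all $c_1,c_2>0$

$$V(c_1k^{-\gamma},c_2k^{1-\gamma})=v+\mathcal O(k^{-\eta})\qquad(k\to\infty).$$

### 2.1. Classes of models with plateaus

#### 2.1.1. Models with multipliers

Suppose that $q_\xi\in\partial F(x^*;\xi)$ and $\mathbb E[q_\xi]=0$. Testing the definition of $V$ at $x^*$, and (5) at $q$, gives

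$$F^*-\frac\mu2\mathbb E\|q_\xi\|^2\le V(\mu,t)\le F^*+\frac{\|x^*\|^2}{2t}.$$

So there is a plateau of level $F^*$ and order $\min\{\gamma,1-\gamma\}$ at every $\gamma$.

#### 2.1.2. Semialgebraic models

A model is semialgebraic if the epigraph of each component is a finite union of sets defined by finitely many polynomial equations and inequalities.

**Theorem 2.3.** *For a semialgebraic model there are an integer $M\ge0$, rational numbers $0=\gamma_0<\gamma_1<\dots<\gamma_{M+1}=1$ and levels $D^*=v_0<\dots<v_M=F^*$ with the following properties.*

*$(i)$ At each $\gamma\in(\gamma_j,\gamma_{j+1})$ there is a plateau of level $v(\gamma):=v_j$.*

*$(ii)$ If $\gamma=\gamma_j$ with $1\le j\le M$, then for every $c_1>0$*

$$\lim_{c_2\to\infty}\limsup_k|V(c_1k^{-\gamma},c_2k^{1-\gamma})-v_{j-1}|=0,\qquad\lim_{c_2\to0}\limsup_k|V(c_1k^{-\gamma},c_2k^{1-\gamma})-v_j|=0 .$$

We call $v$ the *staircase* of the model and $\gamma_1,\dots,\gamma_M$ its *jumps*.

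#### 2.1.3. Conic programs

Consider minimizing $\langle c,x\rangle$ over $\mathcal K\cap\mathcal A$, where $\mathcal K$ is a closed convex cone and $\mathcal A=a+\mathcal L$ is an affine space. We use two equally likely components,

$$F(x;1)=\mathbb I_{\mathcal K}(x),\qquad F(x;2)=2\langle c,x\rangle+\mathbb I_{\mathcal A}(x).$$

Substituting $q_1=-2S$ and $q_2=2S'$ in (5) gives

$$V(\mu,t)=\max_{S\in\mathcal K^*,\ S'\in c+\mathcal L^\perp}\ \langle a,c-S'\rangle-\mu(\|S\|^2+\|S'\|^2)-\frac t2\|S-S'\|^2,\tag{6}$$

where $\mathcal K^*$ is the dual cone. The same substitution shows that (2) is the usual conic dual. We will use the error bound

$$\langle c,y'\rangle\ge F^*-C\big(e+e^\theta\|y\|^{1-\theta}\big)\qquad\forall\,y\in\mathcal K,\ y'\in\mathcal A,\quad e:=\|y-y'\|.\tag{7}$$

For an SDP, $\mathcal K$ is the positive semidefinite cone, with the Frobenius norm. Facial reduction produces faces $\mathcal K_0=\mathcal K$ and $\mathcal K_j=\mathcal K_{j-1}\cap Z_j^\perp$, where $\langle Z_j,\cdot\rangle$ is nonnegative on $\mathcal K_{j-1}$ and zero on $\mathcal A$. The *singularity degree* is the least $d$ for which some such chain has $\mathcal A\cap\operatorname{ri}\mathcal K_d\ne\emptyset$. It is finite for every feasible SDP (see [11, 13]). Part $(i)$ of the next lemma is a form of Sturm's error bound [13] that tracks the norm of $y$.

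**Lemma 2.4.** *$(i)$ An SDP of singularity degree $d$ satisfies (7) with $\theta=2^{-d}$.*

*$(ii)$ If (7) holds with $\theta\in(0,1]$, then*

$$F_\mu(x)\ge F^*-C\mu-C\big(\mu^\theta\|x\|^{2-2\theta}\big)^{\frac1{2-\theta}},\qquad V(\mu,t)\ge F^*-C\big(\mu+\mu^\theta t^{1-\theta}\big).\tag{8}$$

Two families show that these estimates are sharp. For rational $\theta\in(0,1)$, the first is the power cone program

$$(P_\theta)\qquad\min\ r\quad\text{s.t.}\quad|s|\le u^\theta w^{1-\theta},\ \ u,w,r\ge0,\qquad u=0,\ \ s+r=1 .$$

The second is modelled on Sturm's example. For $d\ge1$, let the symmetric matrix $x$ of order $2d+1$ have diagonal blocks $\begin{pmatrix}u_j&s_j\\ s_j&w_j\end{pmatrix}$, $j\in[d]$, and last diagonal entry $r$. Set

$$(Q_d)\qquad\min\ r\quad\text{s.t.}\quad x\succeq0,\qquad u_1=0,\ \ u_{j+1}=s_j\ (j<d),\ \ s_d+r=1 .$$

In both programs the inequalities define $\mathcal K$ and the equations define $\mathcal A$.

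**Theorem 2.5.** *$(i)$ If an SDP and its dual have singularity degrees $d$ and $d'$, then $v(\gamma)=F^*$ for $\gamma>1-2^{-d}$, and $v(\gamma)=D^*$ for $\gamma<2^{-d'}$.*

*$(ii)$ The programs $(P_\theta)$ and $(Q_d)$ have solutions, and $(Q_d)$ has singularity degree $d$. Each staircase has a single jump, from $0$ to $1$, located at $1-\theta$ and at $1-2^{-d}$ respectively.*

*$(iii)$ Every nondecreasing step function on $(0,1)$ with finitely many jumps, all at rational points, is the staircase of a semialgebraic model with $m=2$ and $X^*\ne\emptyset$.*

## 3. Stochastic proximal point algorithm

Fix $x^1\in\mathbb R^n$, $\mu_0>0$ and $\gamma\in(0,1]$. Put $\mu_k=\mu_0/k^\gamma$ and $t_k=k\mu_k$.

> **SPP.** For $k\ge1$:
> 1. Draw $\xi_k$ with the law of $\xi$, independently of the past.
> 2. Set $x^{k+1}=z_{\mu_k}(x^k;\xi_k)$.

For a conic program, a fair coin chooses between $\pi_{\mathcal K}(x^k)$ and $\pi_{\mathcal A}(x^k-2\mu_kc)$.

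The first inequality below is the starting point of [1]. The second remains useful when the comparison point is infeasible.

**Lemma 3.1.** *Let $H$ be proper, convex and lower semicontinuous, with Moreau envelopes $H_\nu$. Let $x^+$ attain $H_\nu(x)$. Then for every $y$,*

$$\|x^+-y\|^2\le\|x-y\|^2+2\nu\,[H(y)-H_\nu(x)],\tag{9}$$

$$\|x^+-y\|^2\le\|x-y\|^2+2\nu\,[H_{\nu/2}(y)-H_{2\nu}(x)].\tag{10}$$

*Proof.* The vector $w=(x-x^+)/\nu$ belongs to $\partial H(x^+)$, and

$$\|x^+-y\|^2=\|x-y\|^2+2\nu\Big[\langle w,y-x^+\rangle-\frac\nu2\|w\|^2\Big].$$

Inequality (9) follows from $H(y)\ge H(x^+)+\langle w,y-x^+\rangle$ and $H_\nu(x)=H(x^+)+\frac\nu2\|w\|^2$. Taking the envelope of the same affine minorant gives

$$H_{\nu/2}(y)\ge H(x^+)+\langle w,y-x^+\rangle-\frac\nu4\|w\|^2 .$$

Together with $H_{2\nu}(x)\le H(x^+)+\frac\nu4\|w\|^2$, this proves (10). ∎

## 4. Convergence of SPP without multipliers

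### 4.1. The last iterate on a plateau

Assume a plateau of level $v$ and order $\eta$ at $\gamma$, and fix $\delta>0$. For large $k$ write

$$\mu=\mu_k,\quad t=t_k,\quad k'=\lceil k/2\rceil,\quad J=\{k',\dots,k\},$$

$$\omega=k^{-\delta},\quad\varepsilon=k^{-\eta+2\delta},\quad B=\lceil3p_{\min}^{-1}\log k\rceil .$$

Note that $\mu\le\mu_p\le2\mu$ for $p\in J$. Let $\hat x,g_\xi,\bar g$ be the deterministic vectors of Lemma 2.1 at $(\mu,t)$. Lemma 2.1$(ii)$ and the plateau property give

$$\mu\max_\xi\|g_\xi\|^2+t\|\bar g\|^2\le\Delta:=Ck^{-\eta}.\tag{11}$$

We use the $g_\xi$ in place of the missing multipliers. Define

$$H(x;\xi)=F(x;\xi)-\langle g_\xi,x\rangle+F^\dagger(g_\xi;\xi)\ \ge0,\qquad h(x)=\max_\xi H_\mu(x;\xi).$$

Three facts about these functions will be needed. First, $z_\nu(x;\xi)$ is the minimizer defining $H_\nu(x-\nu g_\xi;\xi)$. Second, $H(\hat x-\mu g_\xi;\xi)=0$, so $h(\hat x)\le\Delta/2$. Third, since $H\ge0$ and $\|z-x\|^2\le2\|z-x'\|^2+2\|x-x'\|^2$,

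$$H_\mu(x;\xi)\le2H_\mu(x';\xi)+\|x-x'\|^2/\mu .\tag{12}$$

The next two lemmas are proved in the Appendix. The first is the only probabilistic ingredient of Theorem 4.3.

**Lemma 4.1.** *Almost surely, the following holds for all large $k$. For all $j<l$ in $J$ and all $y\in\{\hat x,x^{k'},\dots,x^j\}$,*

$$\begin{aligned}\|x^l-y\|^2\le{}&\|x^j-y\|^2+\mu(l-j)\big(4h(y)+\varepsilon\big)+\omega\max_{j\le p<l}\|x^p-y\|^2\\&-\frac\mu2\Big\lfloor\frac{l-j}B\Big\rfloor\min_{j\le p<l}h(x^p).\end{aligned}\tag{13}$$

**Lemma 4.2.** *Let $N=10\cdot4^n+2$. There are no vectors $u_1,\dots,u_N\in\mathbb R^n$ such that*

$$\|u_q\|<\|u_r-u_q\|\le2\|u_{q+1}-u_q\|\qquad\text{for all }q<r .$$

**Theorem 4.3.** *Suppose the model has a plateau of level $v$ and order $\eta$ at $\gamma$. Then almost surely*

$$|F_{\mu_k}(x^k)-v|+\mathcal R_{\mu_k}(x^k)+\frac{\|x^k\|^2}{t_k}\le k^{-\eta+o(1)} .$$

*Proof.* Fix a sample path on which Lemma 4.1 holds. Take $k$ large, so that in particular $\omega\le1/2$ and $\Delta\le\varepsilon$. Write $h_p=h(x^p)$. Dropping the last term of (13) and maximizing over the endpoint gives

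$$(1-\omega)\max_{j\le p\le l}\|x^p-y\|^2\le\|x^j-y\|^2+\mu(l-j)\big(4h(y)+\varepsilon\big).\tag{14}$$

*Step 1: growth of the iterates.* By (11), $\|\hat x\|^2\le\varepsilon t$. Apply (14) with $y=\hat x$, $j=k'$ and $l=k$. Since $(1-\omega)^{-1/2}\le1+\omega$,

$$\|x^k\|\le(1+\omega)\|x^{k'}\|+6\sqrt{\varepsilon t}.$$

The quantity $\varepsilon t=\mu_0k^{1-\gamma-\eta+2\delta}$ grows as a positive power of $k$. Hence the ratios $a_k=\|x^k\|/\sqrt{\varepsilon t}$ satisfy $a_k\le\beta a_{k'}+6$ for some fixed $\beta<1$ and all large $k$. They are therefore bounded:

$$\|x^k\|^2=\mathcal O(\varepsilon t).\tag{15}$$

Using (15) at time $k'$ in (14), we get $\max_{p\in J}\|x^p-\hat x\|^2=\mathcal O(\varepsilon t)$. Now (13), with the same $y,j,l$, gives $\min_{p\in J}h_p=\mathcal O(B\varepsilon)$. So for large $k$,

$$\min_{p\in J}h_p\le\ell_0:=k^\delta\varepsilon,\qquad\ell_0\ge12\varepsilon .$$

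*Step 2: $h$ cannot increase quickly.* For $i<l$ in $J$, apply (14) with $y=x^i$ and $j=i$, and then (12). This gives

$$\max_{i\le p\le l}\|x^p-x^i\|^2\le10\mu(l-i)\max\{h_i,\varepsilon\},\qquad h_l\le12(l-i)\max\{h_i,\varepsilon\}.\tag{16}$$

*Step 3: $h_k\le k^\delta\ell_0$ for large $k$.* Let $N$ be as in Lemma 4.2, and put

$$L=\lceil1/\delta\rceil,\qquad\Lambda=k^{\delta/(LN+1)},\qquad\ell_r=\Lambda^r\ell_0\quad(0\le r\le LN).$$

Take $k$ so large that $\Lambda\ge1440B$, and suppose that $h_k>k^\delta\ell_0=\Lambda\ell_{LN}$. Let $j_r$ be the last $p\in J$ with $h_p\le\ell_r$. These times exist by Step 1, are nondecreasing in $r$, and are smaller than $k$. Put $s_r=k-j_r$ and $y_r=x^{j_r}$.

Use the second inequality of (16) with $i=j_r$. For $l=k$ it gives $s_r\ge\Lambda/12\ge B$. For $l=j_r+1$ it gives $h_{j_r}>\ell_r/12$. Thus

$$h_p\ge\ell_r/12\qquad\text{for }j_r\le p\le k .$$

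Since $s_0/s_{LN}\le k$, some $i\in\{0,\dots,L-1\}$ satisfies $s_{iN}\le k^{1/L}s_{(i+1)N}$. Let $I=\{iN+1,\dots,iN+N\}$. Then $\omega s_q\le s_r$ for all $q<r$ in $I$.

For such $q<r$, apply (13) with $y=y_q$ and $j=j_r$. The second term on its right side is at most $5\mu s_r\ell_q$. By (16), the third is at most $10\omega\mu s_q\ell_q\le10\mu s_r\ell_q$. Hence, for $j_r\le l\le k$,

$$\|x^l-y_q\|^2\le\|y_r-y_q\|^2+15\mu s_r\ell_q-\frac\mu{24}\Big\lfloor\frac{l-j_r}B\Big\rfloor\Lambda\ell_q .\tag{17}$$

For $l=k$ the subtracted term is at least $\mu s_r\Lambda\ell_q/(48B)\ge30\mu s_r\ell_q$. Therefore

$$\|x^k-y_q\|^2+15\mu s_r\ell_q\le\|y_r-y_q\|^2 .\tag{18}$$

Take $r=q+1$, and use (18) to bound the term $15\mu s_r\ell_q$ in (17). This yields

$$\|x^l-y_q\|^2\le2\|y_{q+1}-y_q\|^2\qquad\text{for }j_{q+1}\le l\le k.$$

By this inequality and (18), the $N$ vectors $u_q=y_q-x^k$, $q\in I$, satisfy both inequalities of Lemma 4.2. This is a contradiction, so $h_k\le k^{-\eta+4\delta}$.

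*Step 4: conclusion.* Completing the square and using Lemma 2.1$(i)$,

$$F_\mu(x^k)-V(\mu,t)=\mathbb E_\xi[H_\mu(x^k-\mu g_\xi;\xi)]+\langle\bar g,x^k\rangle+\frac t2\|\bar g\|^2 .$$

By (12), each $H_\mu(x^k-\mu g_\xi;\xi)$ lies in $[0,2h_k+\Delta]$. The other two terms are $\mathcal O(\varepsilon)$ by (11) and (15), and $V(\mu,t)=v+\mathcal O(k^{-\eta})$. Since $H\ge0$, we also have

$$\|z_\mu(x^k;\xi)-x^k+\mu g_\xi\|^2\le2\mu H_\mu(x^k-\mu g_\xi;\xi),$$

so $\mathcal R_\mu(x^k)\le4h_k+3\Delta$. All three quantities in the statement are thus $\mathcal O(k^{-\eta+4\delta})$. Letting $\delta$ decrease to zero along a sequence completes the proof. ∎

**Remark 1.** By Section 2.1.1, a model with multipliers satisfies $|F_{\mu_k}(x^k)-F^*|\le k^{-\min\{\gamma,1-\gamma\}+o(1)}$ almost surely. This bounds the quantity plotted in [1]. The exponent does not depend on $n$, but the time from which our estimate applies does.

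### 4.2. The limit value

We can now answer the question of the introduction.

**Theorem 4.4.** *Consider a semialgebraic model with staircase $v$, and let $\gamma\in(0,1)$. For every $x^1$ and $\mu_0$, the following statements hold almost surely.*

*$(i)$ If $\gamma$ is not a jump, then for some $\eta>0$ depending only on the model and on $\gamma$,*

$$|F_{\mu_k}(x^k)-v(\gamma)|+\mathcal R_{\mu_k}(x^k)+\|x^k\|^2/t_k=\mathcal O(k^{-\eta}).$$

*If in addition $v(\gamma)<F^*$, then $\|x^k\|\to\infty$.*

*$(ii)$ If $\gamma$ is a jump, then $\limsup_k\|x^k\|^2/t_k>0$.*

*Proof.* The estimate in $(i)$ follows from Theorems 2.3 and 4.3. By (4), any cluster point of $(x^k)$ has objective value at most $v(\gamma)$. So there is no cluster point when $v(\gamma)<F^*$.

For $(ii)$, let $v_-<v_+$ be the two levels adjacent to $\gamma$, and put $b=v_+-v_-$. For large $K$ write $\mu=\mu_K$ and $t=t_K$. By Theorem 2.3$(ii)$ we can fix $\lambda\ge1$ such that, for all large $K$,

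$$V(\mu/4,\lambda t)\le v_-+b/4,\qquad V(2\mu,t/\lambda)\ge v_+-b/8 .$$

Let $y$ attain $V(\mu/4,\lambda t)$. By Lemma 2.1$(ii)$, the ratio $\sigma=\|y\|/\sqrt t$ is at most a constant $A$ independent of $K$. Fix $\rho>0$ with $\lambda\rho^2\le b/4$ and $4\rho(A+\rho)\le b/4$.

For $K\le p\le2K$ we have $\mu/2\le\mu_p\le\mu$. Hence, whenever $\|x\|\le\rho\sqrt t$,

$$F_{2\mu_p}(x)\ge V(2\mu,t/\lambda)-\lambda\rho^2/2\ge v_+-b/4,\qquad F_{\mu_p/2}(y)\le v_-+b/4 .$$

By (10), the process $\|x^p-y\|^2+(p-K)\mu b/2$, stopped when $\|x^p\|$ first exceeds $\rho\sqrt t$, is a nonnegative supermartingale on $[K,2K]$. Let $E_K$ be the event that $\|x^p\|\le\rho\sqrt t$ throughout $[K,2K]$. Markov's inequality gives

$$\mathbb P(E_K\mid\xi_1,\dots,\xi_{K-1})\le\frac{(\sigma+\rho)^2}{(\sigma-\rho)_+^2+b/2}\le1-\frac{b/4}{A^2+b/2}.$$

The event $E_K$ depends only on $\xi_1,\dots,\xi_{2K-1}$. So, almost surely, infinitely many of the events $E_{2^i}$ fail. Each failure provides a time $p\in[K,2K]$ with $\|x^p\|^2>\rho^2t_K\ge\rho^2t_p/2$. ∎

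**Remark 2.** For a semialgebraic conic program, (3) and part $(i)$ show that $\langle c,x^k\rangle\to v(\gamma)$, while the distances from $x^k$ to $\mathcal K$ and to $\mathcal A$ are $o(\sqrt{\mu_k})$. A stable objective and vanishing constraint residuals therefore do not certify the optimal value. When $F^*=D^*$ there are no jumps, and every $\gamma\in(0,1)$ gives $F^*$, even if neither problem has a solution. We do not determine whether the values converge at a jump.

### 4.3. Convergence of the iterates

To converge to a solution, SPP may need faster stepsize decay than it needs to find the optimal value.

**Theorem 4.5.** *$(i)$ Suppose an SDP has singularity degree $d$ and $X^*\ne\emptyset$. If $1-2^{-d-1}<\gamma\le1$, then $x^k$ converges almost surely to a point of $X^*$.*

*$(ii)$ On $(Q_d)$, if $\gamma\le1-2^{-d-1}$, then $(x^k)$ is almost surely unbounded, for every $x^1$ and $\mu_0$.*

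The proof is in the Appendix.

## 5. An example

Take the product of $(Q_1)$ and $(Q_2)$ and add the two objectives. This is a solvable SDP with blocks of orders 3 and 5, for which $D^*=0$ and $F^*=2$. The iteration decouples over the blocks, so Theorems 2.5, 4.4 and 4.5 give the following almost sure behavior.

| exponent | $\lim\langle c,x^k\rangle$ | iterates |
|---|---|---|
| $0<\gamma<1/2$ | $0$ (dual value) | tend to infinity |
| $1/2<\gamma<3/4$ | $1$ | tend to infinity |
| $3/4<\gamma\le7/8$ | $2$ (primal value) | are unbounded |
| $7/8<\gamma\le1$ | $2$ (primal value) | converge to a solution |

The schedules $1/k^{2/3}$ and $1/k$ are both tested in [1], and both satisfy $\sum\mu_k=\infty$ and $\sum\mu_k^2<\infty$. On this program the first returns $1$ and the second returns $2$.

## 6. Appendix

**Proof of Lemma 2.1.** The Fenchel–Young inequality gives

$$F_\mu(x;\xi)\ge\langle q_\xi,x\rangle-F^\dagger(q_\xi;\xi)-\frac\mu2\|q_\xi\|^2,$$

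with equality for $q_\xi=\nabla F_\mu(x;\xi)$. Also $\langle\mathbb E q_\xi,x\rangle+\|x\|^2/(2t)\ge-\frac t2\|\mathbb E q_\xi\|^2$, with equality for $x=-t\,\mathbb E q_\xi$. Both equalities hold at $(\hat x,g)$, which proves $(i)$.

By (5), $V$ is convex, hence continuous, and nonincreasing in each variable. On $(0,1]\times[1,\infty)$, a primal feasible point bounds it from above and a dual feasible point bounds it from below. Inserting $g$ in formula (5) for $V(\mu/2,t/2)$ gives the inequality in $(ii)$.

For $(iii)$, recall that if lower semicontinuous functions with compact sublevel sets increase to a limit, their minima increase to the minimum of the limit. Hence $V(\mu,t)\to\min_xF(x)+\|x\|^2/(2t)$ as $\mu\downarrow0$, and this tends to $F^*$ as $t\to\infty$. Apply the same fact to the negative of the function in (5), as $t\uparrow\infty$. The limit imposes the constraint $\mathbb E q_\xi=0$, and letting $\mu\downarrow0$ then gives $D^*$. ∎

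**Proof of Theorem 2.3.** We use a Newton polygon argument. By the Tarski–Seidenberg theorem [14], the graph of $V$ is semialgebraic. It has empty interior, so it lies in the zero set of a nonzero polynomial:

$$\sum_{(i,j)}\mu^it^jP_{ij}(V(\mu,t))=0,$$

where the sum is finite and each $P_{ij}$ is a nonzero polynomial. Use the coordinates $a=\log(1/\mu)\ge0$ and $b=\log t\ge0$, so that $\mu^it^j=\exp(jb-ia)$. The lines on which two of the forms $jb-ia$ agree cut this quadrant into finitely many sectors, bounded by rays with rational directions.

Fix a sector $\Sigma$. In its interior one form is strictly the largest; let $P_\Sigma$ be the corresponding polynomial. At distance $\rho$ from $\partial\Sigma$, this form exceeds every other by at least $\rho$. Indeed, the difference has a nonzero integer coefficient vector and is nonnegative on the disc of radius $\rho$ around the point. Since $V$ is bounded, it follows that $|P_\Sigma(V)|\le C\exp(-\rho)$.

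Thus $P_\Sigma$ is nonconstant, and $V$ is within $C\exp(-\rho/\deg P_\Sigma)$ of one of its complex roots. The part of $\Sigma$ where $\rho\ge\rho_0$ is convex, and $V$ is continuous. For large $\rho_0$, the nearest root is therefore the same throughout that part. Call it $v_\Sigma$; it is real because $V$ is. We obtain

$$|V-v_\Sigma|\le C\exp(-\rho/\deg P_\Sigma)\qquad\text{on }\Sigma .\tag{19}$$

The pair $(c_1k^{-\gamma},c_2k^{1-\gamma})$ has coordinates $(\gamma,1-\gamma)\log k+(-\log c_1,\log c_2)$. If $(\gamma,1-\gamma)$ is interior to $\Sigma$, then $\rho$ grows proportionally to $\log k$, and (19) gives a plateau of level $v_\Sigma$. These levels are nondecreasing in $\gamma$, because $V$ is monotone.

In the sector containing the $a$-axis, $\rho=b$ when $b$ is fixed and $a$ is large. By (19) and Lemma 2.1$(iii)$, its level is $F^*$. In the same way, the sector containing the $b$-axis has level $D^*$.

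Finally, let $(\gamma,1-\gamma)$ lie on a ray separating two sectors. If their levels agree, monotonicity squeezes $V$ between its values for slightly smaller and slightly larger exponents, so there is a plateau at $\gamma$ as well. The remaining rays define the jumps. For such a ray, taking $c_2$ large shifts the path into the sector of smaller exponents, and taking $c_2$ small shifts it into the other sector. For large $k$, the distance $\rho$ is then a constant, and this constant tends to infinity with $|\log c_2|$. So (19) gives $(ii)$. ∎

**Proof of Lemma 2.4.** $(i)$ The face $\mathcal K_j$ consists of the positive semidefinite matrices with range in some subspace $U_j$. Let $\Pi_j$ be the orthogonal projector onto $U_j$. Put $y_j=\Pi_jy\Pi_j\in\mathcal K_j$, $e_j=\|y_j-y'\|$ and $R=\|y\|$.

The compression of $Z_j$ to $U_{j-1}$ is positive semidefinite with kernel $U_j$. So the trace $\tau$ of the block of $y_{j-1}$ on $U_{j-1}\cap U_j^\perp$ satisfies

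$$\tau\le C\langle Z_j,y_{j-1}\rangle=C\langle Z_j,y_{j-1}-y'\rangle\le Ce_{j-1}.$$

Nonnegativity of the $2\times2$ principal minors gives $\|y_{j-1}-y_j\|^2\le2\tau\operatorname{tr}y_{j-1}$. Hence $e_j\le e_{j-1}+C\sqrt{e_{j-1}R}$. If $e\le R$, induction yields $e_d\le Ce^\theta R^{1-\theta}$. If $e>R$, then $e_d\le e+2R\le3e$.

Since $\mathcal A$ meets $\operatorname{ri}\mathcal K_d$ and $F^*$ is finite, the program restricted to $\mathcal K_d$ has a dual solution with no gap [15, Theorem 31.1]. That is, there is a matrix $S$, nonnegative on $\mathcal K_d$, with $\langle c,x\rangle-F^*=\langle S,x\rangle$ on $\mathcal A$. Therefore $\langle c,y'\rangle-F^*\ge\langle S,y'-y_d\rangle\ge-Ce_d$.

$(ii)$ For a conic program,

$$F_\mu(x)=\min_{y\in\mathcal K,\ y'\in\mathcal A}\ \langle c,y'\rangle+\frac{\|y-x\|^2+\|y'-x\|^2}{4\mu}.\tag{20}$$

The optimal $y=\pi_{\mathcal K}(x)$ has $\|y\|\le\|x\|$. So (7) gives, for some $e\ge0$,

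$$F_\mu(x)-F^*\ge\frac{e^2}{8\mu}-Ce-Ce^\theta\|x\|^{1-\theta}.$$

Minimizing over $e$ proves the first bound. For the second, add $\|x\|^2/(2t)$ and put $\kappa^2=e^2/\mu+\|x\|^2/t$. The right side becomes at least $\kappa^2/8-C\kappa\big(\sqrt\mu+\sqrt{\mu^\theta t^{1-\theta}}\big)$, and we minimize over $\kappa$. ∎

**Proof of Theorem 2.5.** Throughout, $\mu=k^{-\gamma}$ and $t=k^{1-\gamma}$, so that $\mu^\theta t^{1-\theta}=k^{1-\theta-\gamma}$.

$(i)$ The first claim follows from (8) and $v\le F^*$. For the second, apply Lemma 2.4$(i)$ to the dual SDP, with $\theta'=2^{-d'}$, and insert the result in (6). With $\kappa^2=t\|S-S'\|^2+\mu\|S\|^2$, the computation just made gives

$$V(\mu,t)\le D^*+C\big(t^{-1}+t^{-\theta'}\mu^{\theta'-1}\big)=D^*+C\big(k^{\gamma-1}+k^{\gamma-\theta'}\big).$$

Since $v\ge D^*$, the claim follows.

$(ii)$ Both programs are feasible, and their constraints force $r=1$. So $F^*=1$ is attained. Since $c\in\mathcal K^*$, we have $D^*\ge0$.

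For $(P_\theta)$, the coordinates of $y$ in (7) satisfy $u\le e$, hence $|s|\le e^\theta\|y\|^{1-\theta}$. Since $\langle c,y'\rangle\ge1-|s|-e$, the bound (7) holds. For $(Q_d)$, the functionals $u_1,\ u_2-s_1,\dots,u_d-s_{d-1}$ form a facial reduction chain. The relative interior of its last face contains the feasible diagonal matrix with $u_j=0$ and $w_j=r=1$. So the singularity degree is at most $d$, and the proof of Lemma 2.4$(i)$ gives (7) with $\theta=2^{-d}$. In both cases (8) shows that $v(\gamma)=1$ for $\gamma>1-\theta$.

For $e,W>0$ with $\sigma:=e^\theta W^{1-\theta}\le1$, define $y(e,W)\in\mathcal K$ as follows.

- For $(P_\theta)$, take $(s,u,w,r)=(\sigma,e,W,1-\sigma)$.
- For $(Q_d)$, take the block diagonal matrix with $w_j=W$, $u_1=e$, $s_j=\sqrt{u_jW}$, $u_{j+1}=s_j$ and $r=1-\sigma$. Then $s_d=\sigma$.

In both cases $\|y(e,W)\|\le C(1+e+W)$, and each coordinate is monotone in $e$. Replacing $u$, respectively $u_1$, by zero gives a point of $\mathcal A$. So by (20),

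$$F_\mu(y(e,W))\le1-e^\theta W^{1-\theta}+\frac{e^2}{4\mu}.\tag{21}$$

If $\gamma<1-\theta$, put $\kappa=(\mu^\theta t^{1-\theta})^{-1/2}$, which tends to zero, and take $e=\kappa\sqrt\mu$ and $W=\kappa\sqrt t$. Then $\sigma=1$ and $V(\mu,t)\le C(\kappa^2+1/t)\to0$. Since $v\ge D^*\ge0$, we get $v(\gamma)=0$. By part $(i)$, the singularity degree of $(Q_d)$ cannot be smaller than $d$.

$(iii)$ Multiplying the components by $\lambda>0$ replaces $V(\mu,t)$ by $\lambda V(\lambda\mu,\lambda t)$, and so multiplies the staircase by $\lambda$. Adding models in separate variables, with the same $\xi$, adds their functions $V$. For each prescribed jump $\gamma_j$, take a copy of $(P_{1-\gamma_j})$ scaled by the height of that jump. The sum of these copies and a suitable constant has the required staircase. ∎

**Proof of Lemma 4.1.** Fix $p\in J$, and write $\nu=\mu_p\in[\mu,2\mu]$, $g=g_{\xi_p}$ and $H=H(\cdot;\xi_p)$. Since $H\ge0$, the map $\nu\mapsto\nu H_\nu(x)$ is nondecreasing. Together with (12), this gives

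$$2\nu H_{\nu/2}(y)\le4\mu h(y),\qquad2\nu H_{2\nu}(x^p-\nu g)\ge\frac\mu2H_\mu(x^p)-\frac{\nu^2}2\|g\|^2 .$$

Apply (10) to $H$ at the point $x^p-\nu g$. Since $\frac32\nu^2\|g\|^2\le6\mu\Delta$,

$$\|x^{p+1}-y\|^2\le\|x^p-y\|^2-2\mu_p\langle g_{\xi_p},x^p-y\rangle+6\mu\Delta+4\mu h(y)-\frac\mu2H_\mu(x^p;\xi_p).\tag{22}$$

We sum (22) over $j\le p<l$. Put $s=l-j$ and $R=\max_{j\le p<l}\|x^p-y\|$.

*The linear terms.* The point $y$ is determined by $\xi_1,\dots,\xi_{j-1}$. So $\zeta_p=-2\mu_p\langle g_{\xi_p}-\bar g,x^p-y\rangle$ is conditionally centered. It lies in a predictable interval of length $2c_p$, where $c_p^2=16\mu\Delta\|x^p-y\|^2$. By Hoeffding's lemma, $\exp\big(\lambda\sum\zeta_p-\frac{\lambda^2}2\sum c_p^2\big)$ is a supermartingale for each fixed $\lambda$. Take $\lambda=\omega/(16s\mu\Delta)$. By Markov's inequality, with probability at least $1-k^{-5}$,

$$\sum_p\zeta_p\le\frac\omega2R^2+\frac{80s\mu\Delta\log k}\omega .$$

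There are at most $k^3$ choices of $(y,j,l)$, so this holds for all of them with probability at least $1-k^{-2}$. Since $s\mu\le t$, the remaining part of the linear terms is at most

$$4s\mu\|\bar g\|R\le\frac\omega2R^2+\frac{8s\mu\Delta}\omega .$$

For large $k$ we have $(80\log k+14)\Delta/\omega\le\varepsilon$. So the linear terms and the terms $6\mu\Delta$ together contribute at most $\omega R^2+s\mu\varepsilon$.

*The negative terms.* Call $p$ a hit if $H_\mu(x^p;\xi_p)=h(x^p)$. Given the past, a hit has probability at least $p_{\min}$. The probability that some $B$ consecutive times in $J$ contain no hit is at most $k(1-p_{\min})^B\le k^{-2}$. Outside this event, $[j,l)$ contains at least $\lfloor s/B\rfloor$ hits. Since $H_\mu\ge0$, these produce the last term of (13).

The total failure probability is at most $2k^{-2}$, and the Borel–Cantelli lemma finishes the proof. ∎

**Proof of Lemma 4.2.** Suppose such vectors exist. The strict inequality forces $u_r\ne0$ for $r\ge2$. Let $w_i$ be the longer of $u_{2i-1}$ and $u_{2i}$. This gives $5\cdot4^n+1$ nonzero vectors. For $i<j$, the hypotheses imply

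$$\|w_j\|\le\|u_{2i-1}\|+2\|u_{2i}-u_{2i-1}\|\le5\|w_i\|,\qquad2\langle w_i,w_j\rangle<\|w_j\|^2 .$$

Put $n_i=\lfloor\log_{3/2}\|w_i\|\rfloor$. Since $(3/2)^4>5$, we have $n_j\le n_i+4$ for $i<j$. Some residue class modulo 5 contains more than $4^n$ of the $n_i$. For $i<j$ in that class, $n_j\le n_i$, so $\|w_j\|<\frac32\|w_i\|$ and $\langle w_i,w_j\rangle<\frac34\|w_i\|\|w_j\|$.

The corresponding unit vectors are thus more than $1/\sqrt2$ apart. A volume comparison allows at most $(1+2\sqrt2)^n<4^n$ such vectors, a contradiction. ∎

**Proof of Theorem 4.5.** Put $\theta=2^{-d}$ and $\alpha=\theta/(2-\theta)$. Then $\sum\mu_k^{1+\alpha}<\infty$ exactly when $\gamma>1-2^{-d-1}$.

$(i)$ By (8), there is $C$ such that $\phi_k:=F_{\mu_k}(x^k)-F^*+C\mu_k^\alpha(1+\|x^k\|)$ is nonnegative. For $y\in X^*$, (9) gives

$$\mathbb E_k\|x^{k+1}-y\|^2\le(1+C_y\mu_k^{1+\alpha})\|x^k-y\|^2-2\mu_k\phi_k+C_y\mu_k^{1+\alpha}.$$

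The Robbins–Siegmund theorem [16] states that if nonnegative adapted sequences satisfy $\mathbb E_kY_{k+1}\le(1+b_k)Y_k-Z_k+b_k$ with $b_k\ge0$ summable, then almost surely $Y_k$ converges and $\sum Z_k<\infty$. So almost surely $\sum\mu_k\phi_k<\infty$, and $\|x^k-y\|$ converges for every $y$ in a countable dense subset of $X^*$, hence for every $y\in X^*$.

In particular $(x^k)$ is bounded. Since $\sum\mu_k=\infty$, we also have $\liminf F_{\mu_k}(x^k)\le F^*$. By (4), some cluster point belongs to $X^*$, and the whole sequence converges to it.

$(ii)$ Fix $R>0$. By (8), $F_{2\mu_k}(x)\ge1-C_R\mu_k^\alpha$ whenever $\|x\|\le R$. Choose $W$ with $W^{(2-2\theta)/(2-\theta)}=2C_R+2$, and put $e_k=(\mu_kW^{1-\theta})^{1/(2-\theta)}$. Then

$$e_k^\theta W^{1-\theta}=e_k^2/\mu_k=(2C_R+2)\mu_k^\alpha .$$

Choose $k_0$ so that this is at most 1 for $k\ge k_0-1$, and let $y^k=y(e_k,W)$. The coordinates of $y^k$ are bounded and monotone in $k$, so $\sum\|y^k-y^{k-1}\|<\infty$. By (21), $F_{\mu_k/2}(y^k)\le1-(C_R+1)\mu_k^\alpha$. Hence, on the event $\|x^k\|\le R$, inequality (10) yields

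$$\mathbb E_k\|x^{k+1}-y^k\|^2\le\|x^k-y^{k-1}\|^2+C\|y^k-y^{k-1}\|-2\mu_k^{1+\alpha}.$$

Let $T$ be the first $k\ge k_0$ with $\|x^k\|>R$. Summing up to $T$ and taking expectations gives $\sum_{k\ge k_0}\mu_k^{1+\alpha}\,\mathbb P(T>k)<\infty$. Since $\sum\mu_k^{1+\alpha}=\infty$, we get $T<\infty$ almost surely. This holds for every integer $R$, so the iterates are almost surely unbounded. ∎
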